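# HOW MANY INDEPENDENT OBSERVATIONS DOES A TRANSFORMED GAUSSIAN SERIES CONTAIN?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose we observe an unknown increasing function of $n$ Gaussian variables with known correlation matrix $\Sigma$. Assume that the eigenvalues of $\Sigma$ are bounded away from zero and that some power of the correlations is summable, which permits power-law memory of any exponent. Put $N=\mathbf 1^T\Sigma^{-1}\mathbf 1$. We show that the ranks can be used to select $\{1-o(1)\}\min(n,N)$ of the data which, listed in random order, are asymptotically an independent sample from the marginal distribution. The approximation is in total variation, uniformly over all continuous marginals, and no procedure can deliver asymptotically more observations. Alternatively, all but $o(n)$ of the data can be kept, and then the only trace of dependence is in the distribution of their latent mean. For stationary series with unknown, summable correlations $r_j$ and a positive spectral density, the largest attainable proportion is shown to be $1/\max(\sum r_j,\sum r_j^2)$. On the extracted independent samples, every density estimator, bandwidth selector and stochastic measure of accuracy has, asymptotically, the distribution it has under independence.

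*AMS subject classifications.* Primary 62G07, 62B15; secondary 62M10.

*Key words and phrases.* Deficiency, density estimation, effective sample size, Gaussian process, Hermite polynomial, long-range dependence, ranks, thinning.

## 1. Introduction

The effect of dependence on density estimation is usually assessed for one estimator and one criterion at a time, and the verdict varies with the criterion. For functions of Gaussian processes, Hall, Lahiri and Truong (1995) found that the mean integrated squared error of a kernel estimator is unaffected, to first order, until dependence is very strong. Csörgő and Mielniczuk (1995) described the regime in which dependence dominates. Claeskens and Hall (2002) considered the error of the particular realization, and found that the bandwidth minimizing it can respond as soon as the correlations cease to be summable.

These results do not say whether the damage is intrinsic to the data or is caused by the way the data are used. A comparison that involves neither an estimator nor a criterion is suggested by Le Cam (1964). We may ask how many independent observations from the unknown marginal distribution can be manufactured from the series. Whatever can be achieved with that many independent data can then be achieved with the dependent data.

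In this paper we answer that question for increasing functions of a Gaussian series. Suppose the latent correlation matrix $\Sigma$ is known, its eigenvalues are bounded away from zero, and some power of the correlations is summable. The answer is then asymptotic to $\min(n,N)$, where $N=\mathbf 1^T\Sigma^{-1}\mathbf 1$ is the reciprocal of the variance of the best linear estimator of the latent mean. Thus a quantity defined for a one-parameter problem governs the whole nonparametric problem. In particular, a positive proportion of the data can be made independent if and only if the latent mean can be estimated root-$n$ consistently. The independent observations are a subset of the data, chosen by looking only at ranks, and so no smoothness of the marginal distribution is needed.

A stronger statement lies behind this. Under the same conditions we can discard just $o(n)$ observations, in such a way that the remainder differ from an independent sample only in the distribution of their latent mean. Long-range dependence therefore costs one real parameter. If the memory is seasonal it may cost nothing, even though the ordinary kernel estimator converges at an arbitrarily slow polynomial rate.

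For stationary series with summable correlations and a positive spectral density we also solve the problem when the correlations are unknown. The answer is then the smaller of the effective numbers of observations for the mean and for the variance, which go back to Bayley and Hammersley (1946). We do not treat unknown correlations of long range.

The reason for these results is as follows. Long memory distorts the empirical distribution along finitely many Hermite polynomials, by amounts that exceed $n^{-1/2}$; compare Dehling and Taqqu (1989). If time order is ignored, these distortions cannot be told apart from a change in the marginal distribution. However, a nonlinear error in the marginal transformation spoils the joint Normality of the reconstructed series, and an error of scale spoils its innovation variance. Only a shift goes unnoticed. Every other distortion can be estimated from the ranks, with an error whose asymptotic variance is no greater than that of ordinary sampling fluctuations. A slight thinning cancels the estimated distortions, and added noise makes up any shortfall of variance.

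The closest earlier work of which we are aware is that of Neumann (1998). He coupled a weakly dependent sample with an independent one so that, as sets, they differ in $O(n^{1/2}\log n)$ points on bounded regions. His coupling uses the law of the process, and so is not available to a statistician who does not know the marginal distribution. Nussbaum (1996) developed Le Cam's theory for density estimation from independent data. Chen, Wu and Yi (2009) used time order to estimate the marginal distribution efficiently in weakly dependent copula Markov models. Elias (1972) solved a discrete relative of our problem, that of extracting fair bits from a Markov source. Our passage from weak convergence to total variation adapts a permanent inequality of Han and Niles-Weed (2024), and Section 3.4 uses the idea of rejective sampling from survey theory [see Fuller (2009)].

## 2. Main results

### 2.1. *Model and notation*

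Let $Y=(Y_1,\dots,Y_n)$ be Normal with zero means, unit variances and correlation matrix $\Sigma=\Sigma_n=(r_{ij})$. We observe $X_i=a(Y_i)$, where $a=F^{-1}\circ\Phi$ and $F$ is an unknown continuous distribution function. Here $\Phi$ is the standard Normal distribution, with density $\phi$. The ranks $R_1,\dots,R_n$ of the data are also those of $Y$. We assume that, for constants $0<c_0<1$ and $C_0<\infty$ and an integer $q\ge2$, none depending on $n$,

$$
\lambda_{\min}(\Sigma)\ge c_0,\qquad \max_i\sum_j|r_{ij}|^q\le C_0. \tag{2.1}
$$

Stationarity is not required. For a stationary series, (2.1) holds if the spectral density is bounded away from zero and the correlation at lag $j$ is $O(j^{-\varepsilon})$ for some $\varepsilon>0$. Define

$$
A=\Sigma^{-1},\qquad N=\mathbf 1^TA\mathbf 1,\qquad w=A\mathbf 1/N,\qquad \hat\mu=w^TY .
$$

Then $\hat\mu$ is Normal $\mathcal N(0,1/N)$ and is independent of $Y-\hat\mu\mathbf 1$.

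A *rank rule of size $m$* chooses $m$ distinct indices, using only the ranks and independent randomization. Its output is the list of the corresponding data values in uniformly random order, without their time labels. We write $\|\cdot\|_{\rm TV}$ for half the total mass of a signed measure.

### 2.2. *Reduction of dependence to one parameter*

Let $Z_1,\dots,Z_m$ be independent standard Normal variables with average $\bar Z$, and let $\nu$ be an independent $\mathcal N(0,1/N)$ variable.

**THEOREM 2.1.** *Assume (2.1). There are rank rules of sizes $m=n-o(n)$, depending on $\Sigma$ but not on $F$, such that the total variation distance between the law of the output and the law of*

$$
\bigl(a(Z_1-\bar Z+\nu),\dots,a(Z_m-\bar Z+\nu)\bigr) \tag{2.2}
$$

*converges to zero, uniformly in continuous $F$.*

When $N\le m$, the vector (2.2) has the law of $(a(Z_j+\nu_0))_{j\le m}$, where $\nu_0$ is an independent $\mathcal N(0,N^{-1}-m^{-1})$ variable. If $F$ has density $f$, this is an independent sample from the random density

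$$
f(x)\exp\{\nu_0\,\Phi^{-1}(F(x))-\tfrac12\nu_0^2\}. \tag{2.3}
$$

The long-memory contributions of Hermite orders two and higher, which are responsible for non-Normal limit laws, have been removed.

### 2.3. *The selection rule*

Let $H_k$ be the Hermite polynomials, orthonormal in $L^2(\Phi)$. For a vector $x$ of any length $l$, put $M_k(x)=l^{-1/2}\sum_iH_k(x_i)$. Let $A^\circ=A-Nww^T$, so that $0\le A^\circ\le A$ and $A^\circ\mathbf 1=0$. For $x\in\mathbb R^n$ and $k\ge2$ define

$$
S_k(x)=(nk)^{-1/2}\sum_i\{H_{k-1}(x_i)(A^\circ x)_i-H_{k-1}'(x_i)\},\qquad T_k=M_k-v_kS_k,
$$

where

$$
v_k=\frac{k}{k-1+\omega_k},\qquad \omega_k=\frac1n\sum_{i,j}A_{ij}\,r_{ij}^{k-1}.
$$

Write $\Sigma^{(k)}=(r_{ij}^k)$. Oppenheim's inequality [Horn and Johnson (2013), Section 7.8] gives $\det\Sigma^{(k-1)}\ge\det\Sigma$. By the inequality between arithmetic and geometric means,

$$
c_0^{-1}\ge\omega_k=n^{-1}\operatorname{tr}(A\Sigma^{(k-1)})\ge\{\det(A\Sigma^{(k-1)})\}^{1/n}\ge1,\qquad\text{so that } c_0\le v_k\le1. \tag{2.4}
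$$

We shall see that $v_k$ is the variance with which the ranks predict the $k$th Hermite moment of the centered latent sample. It is because $v_k\le1$ that almost all the data can be kept.

Fix an integer $K\ge2q$ and $0<\eta<\frac12$. Put $T=(T_2,\dots,T_K)$ and $\kappa=1/(2q)$, and let $[x]$ be the point of $[-\log n,\log n]$ nearest to $x$. For $t=(t_2,\dots,t_K)$ in $\mathcal T=\{\|t\|\le n^{-\kappa}\log n\}$, let $G_t$ be the distribution with density $g_t\phi$, where

$$
g_t(x)=1+\sum_{k=2}^Kt_k\Bigl\{H_k([x])-\int H_k([u])\,\Phi(du)\Bigr\}.
$$

For large $n$ this function is uniformly close to 1. Define $z(t)\in\mathbb R^n$ by $z_i(t)=G_t^{-1}\{R_i/(n+1)\}$. The rule has four steps.

1. Starting from $t=0$, apply the map $t\mapsto n^{-1/2}T\{z(t)\}$ a total of $\lceil\log n\rceil$ times, obtaining $\hat t$. Put $\hat b=(w-n^{-1}\mathbf 1)^Tz(\hat t)$.
2. Draw independent standard Normal $\zeta_1,\dots,\zeta_K$, and put
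$$b=\hat b+(\eta/N)^{1/2}\zeta_1,\qquad t_k=\hat t_k+\{(1-v_k+\eta)/n\}^{1/2}\zeta_k .$$
3. Retain the observations independently, the $i$th with probability $p\{z_i(t)\}$, where
$$p(x)=(1-\eta)\exp(b[x]-\tfrac12b^2)/g_t(x).$$
4. Select $m=\lfloor(1-\eta)n-n^{3/4}\rfloor$ of the retained observations at random.

If a step cannot be carried out, select the first $m$ observations; the probability of this tends to zero. Theorem 2.1 is obtained by letting $K\to\infty$ and $\eta\to0$ suitably slowly.

### 2.4. *The effective sample size*

Let $P_F$ be the law of the data. The deficiency of the series with respect to $m$ independent observations is

$$
\delta_n(m)=\inf_Q\sup_F\|QP_F-F^m\|_{\rm TV}.
$$

The infimum is over all Markov kernels $Q$ from $\mathbb R^n$ to $\mathbb R^m$, including those that create new values, and the supremum is over continuous $F$. Put $\tau(x)=\|\mathcal N(0,x)-\mathcal N(0,1)\|_{\rm TV}$ for $x>1$, and $\tau(x)=0$ for $x\le1$.

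**THEOREM 2.2.** *Assume (2.1), and let $m=m(n)\to\infty$. If $\limsup m/n<1$, then*

$$
\delta_n(m)=\tau(m/N)+o(1), \tag{2.5}
$$

*and this value is attained by rank rules depending only on $\Sigma$ and $m$. Whether or not $\limsup m/n<1$,*

$$
\delta_n(m)\ge\tau\{m/\min(n,N)\}-o(1), \tag{2.6}
$$

*even if $F$ is known to be Normal.*

Thus $\{1-o(1)\}\min(n,N)$ independent observations can be extracted, and $(1+\varepsilon)\min(n,N)$ cannot. For a first-order autoregression with coefficient $r>0$, the proportion is $(1-r)/(1+r)$. Keeping every $j$th observation does not succeed for any fixed $j$, since the latent mean of such a subsample has too large a variance.

### 2.5. *Unknown correlations*

Now let $Y$ be stationary, with correlation sequence $r=(r_j)_{j\in\mathbb Z}$. Let $\mathcal S$ be the set of absolutely summable correlation sequences whose spectral densities are strictly positive, equipped with the $\ell^1$ metric. Put $\sigma_k^2=\sum_{j\in\mathbb Z}r_j^k$.

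**THEOREM 2.3.** *Let $0<\rho<1$ and $m=\lfloor\rho n\rfloor$.*

(i) *Let $\mathcal R$ be a compact subset of $\mathcal S$ on which $\rho\max(\sigma_1^2,\sigma_2^2)\le1$. There are rank rules of size $m$, depending on neither $r\in\mathcal R$ nor $F$, whose output is within $o(1)$ of $F^m$ in total variation, uniformly in $r\in\mathcal R$ and continuous $F$.*

(ii) *If $r\in\mathcal S$ and $\rho\max(\sigma_1^2,\sigma_2^2)>1$, there is a sequence $r^{(n)}\to r$ in $\mathcal S$ such that no sequence of Markov kernels has output within $o(1)$ of $F^m$, uniformly in Normal $F$, under both $r$ and $r^{(n)}$.*

### 2.6. *Consequences for density estimation*

Total variation distance does not increase under measurable maps, and the maps may depend on $F$. Therefore, on an extracted independent sample, the joint law of any collection of estimators, empirical bandwidths, realized losses and coverage indicators is within $o(1)$ of its law for $m$ independent data. For example, the limit theorems of Hall and Marron (1987) for the cross-validation and ISE-optimal bandwidths hold under their original conditions on the kernel and density, with their original constants. When $N=o(n)$, the statistician may choose between about $N$ independent observations from $f$ and about $n$ from the density (2.3).

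To illustrate, let $r_j$ be the correlations of fractionally integrated noise of order $d\in(0,\frac12)$. Then (2.1) holds and $N\asymp n^{1-2d}$ [Adenstedt (1974)]. Now replace $r_j$ by $(-1)^jr_j$. This leaves the sum of the absolute correlations unchanged. For $d>\frac14$, the second Hermite term contributes an amount of order $n^{4d-2}$ to the variance of a kernel estimator, wherever its coefficient has a nonzero limit. However, the spectral density at zero is now less than 1, and so $N\ge n^2/\mathbf 1^T\Sigma\mathbf 1>n$ for large $n$. Deleting $o(n)$ suitably chosen observations therefore restores the whole distribution theory for independent data.

## 3. Technical arguments

### 3.1. *Preliminaries*

We pass to subsequences without comment, so that bounded numerical sequences may be assumed to converge. We write $U\prec u$ if, for each $\varepsilon>0$, the probability tends to 1 that $|U|\le n^\varepsilon u$ holds simultaneously for all values of any index $i$, interval $I$ or parameter $t\in\mathcal T$ that appears. A quantity is *negligible* if it is $\prec n^{-C}$ for every $C$. The errors caused by replacing $x$ by $[x]$ in Gaussian integrals below are negligible.

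Put $\lambda=\max_i\sum_j|r_{ij}|$. This bounds the operator norm of each $\Sigma^{(k)}$, $k\ge1$. By (2.1) and Hölder's inequality,

$$
\lambda\le Cn^{1-2\kappa},\quad n/\lambda\le N\le n/c_0,\quad \|w\|^2\le(c_0N)^{-1},\quad \sigma_{nk}^2\le Cn^{1-2\kappa\min(k,q)}, \tag{3.1}
$$

where $\sigma_{nk}^2=EM_k(Y)^2=n^{-1}\sum_{i,j}r_{ij}^k$. Since $|r_{ij}|\le1-c_0$ for $i\ne j$,

$$
|\sigma_{nk}^2-1|\le C(1-c_0)^k\qquad(k\ge q). \tag{3.2}
$$

We use the Gaussian Poincaré inequality $\operatorname{var}\Psi(Y)\le\lambda E\|\nabla\Psi(Y)\|^2$. We also use two consequences of hypercontractivity [Janson (1997), Chapter 5]: $\|H_k\|_\gamma\le(\gamma-1)^{k/2}$ for $\gamma\ge2$, and the $L^2$ and $L^4$ norms are equivalent for Gaussian polynomials of bounded degree. Finally,

$$
H_k(x-u)=\sum_{j=0}^k\binom kj^{1/2}\frac{(-u)^j}{\sqrt{j!}}H_{k-j}(x). \tag{3.3}
$$

For $0<s^2<c_0$ and $\alpha=(1-s^2)^{1/2}$ we may write

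$$
Y=\alpha W+sW',
$$

where $W'$ is a standard Normal vector independent of $W$, and $W$ is Normal with unit variances and correlations $r_{ij}/\alpha^2$. Given $W$, the $Y_i$ are independent, with densities $\ell_{W_i}$ relative to $\Phi$. By Mehler's formula,

$$
\ell_u=\sum_{k\ge0}\alpha^kH_k(u)H_k,\qquad \|\ell_u\|_2^2=(1-\alpha^4)^{-1/2}\exp\{\alpha^2u^2/(1+\alpha^2)\}. \tag{3.4}
$$

For $J=\{1,\dots,n\}$ we have, in probability and in trace norm on $L^2(\Phi)$,

$$
|J|^{-1}\sum_{i\in J}(\ell_{W_i}-1)\otimes(\ell_{W_i}-1)\to\mathcal C_\alpha\equiv\sum_{k\ge1}\alpha^{2k}H_k\otimes H_k. \tag{3.5}
$$

Indeed, the summand is integrable by (3.4), so it may be approximated in mean by simple functions of $W_i$, and the proportion of the $W_i$ in any fixed Borel set has variance $O(\lambda/n)$. The same argument proves (3.5) when $|J|\asymp n$ and $J$ is obtained by simple random sampling, or by conditionally independent thinning with probabilities tending uniformly to a positive constant, or by both.

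### 3.2. *From Hermite moments to total variation*

Let $P_n$ be laws on $\mathbb R^m$, where $m\to\infty$. Call the sequence *tame* if, for each $\varepsilon>0$, there are an integer $L$ and polynomials $\psi_n$, with bounded degrees and coefficients, such that

$$
\limsup\|P_n-\psi_n(M_1,\dots,M_L)\,\Phi^m\|_{\rm TV}\le\varepsilon. \tag{3.6}
$$

For laws of centered vectors we use the same definition, with $M_1$ omitted and $\Phi^m$ replaced by the law of $(Z_j-\bar Z)_{j\le m}$.

A sequence that can be approximated arbitrarily well in total variation by tame sequences is tame. Centering also preserves tameness. For, under $\Phi^m$, $M_1$ is independent of the centered vector, and by (3.3) centering changes $M_k$, $k\ge2$, by $o(1)$ in every $L^p$.

**LEMMA 3.1.** *If $P_n$ is tame, and the finite-dimensional laws of $(M_k)_{k\ge1}$ under $P_n$ converge to those of $\Pi$, then $\limsup\|P_n-\Phi^m\|_{\rm TV}\le\|\Pi-\Phi^\infty\|_{\rm TV}$. The analogous result, with $k\ge2$, holds for centered vectors.*

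PROOF. We may suppose that $\psi_n\to\psi$ in (3.6). Under $\Phi^m$, the vector $(M_1,\dots,M_L)$ converges in law, and with all its moments, to $\Phi^L$. Testing (3.6) against bounded continuous functions shows that the $L$-dimensional marginal of $\Pi$ is within $\varepsilon$ of $\psi\Phi^L$. Also, $\|\psi_n\Phi^m-\Phi^m\|_{\rm TV}\to\|\psi\Phi^L-\Phi^L\|_{\rm TV}$. The triangle inequality gives the bound with an excess of $2\varepsilon$. The centered case is identical. ∎

**LEMMA 3.2.** *Suppose that, given a $\sigma$-field, a vector consists of $m$ independent variables with $\Phi$-densities $f_1,\dots,f_m$, listed in random order. Assume that*

(a) *$m^{-1}\sum(f_i-1)\otimes(f_i-1)\to\mathcal C_\alpha$ in trace norm, in probability;*

(b) *$m^{-1/2}\sum(f_i-1)$ is tight in $L^2(\Phi)$.*

*Then for each $\varepsilon>0$, on events of probability at least $1-\varepsilon$, the conditional laws satisfy (3.6) uniformly, with $\psi_n$ in a fixed bounded set of polynomials of bounded degree. In particular, the unconditional laws are tame.*

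PROOF. We first adapt the permanent bound of Han and Niles-Weed (2024). Let $u_1,\dots,u_m\in L^2(\Phi)$ be orthogonal to 1, with average $\bar u$, and suppose $\mathcal C=m^{-1}\sum u_i\otimes u_i$ has norm at most $\beta<1$. Let $U$ be the symmetrization of $\bigotimes_i(1+u_i)$. We claim that

$$
\|U\|_2^2\le\exp\{(m\|\bar u\|_2^2+\operatorname{tr}\mathcal C)/(1-\beta)\}. \tag{3.7}
$$

The quantity $m!\,\|U\|_2^2$ is the permanent of the Gram matrix of the functions $1+u_i$. By Wick's formula it equals $E\prod|\xi_i|^2$, where $\xi$ is a circular complex Normal vector with that covariance. Let $\mu_0\ge\mu_1\ge\cdots$ be the eigenvalues of $m^{-1}\sum(1+u_i)\otimes(1+u_i)$. Then $m^{-1}\sum|\xi_i|^2$ is a sum of independent exponential variables with means $\mu_j$, and so

$$
\|U\|_2^2\le\frac1{m!}E\Bigl(m^{-1}\sum|\xi_i|^2\Bigr)^m=\sum_{j_0+j_1+\cdots=m}\mu_0^{j_0}\mu_1^{j_1}\cdots\le\mu_0^m\prod_{j\ge1}(1-\mu_j/\mu_0)^{-1}.
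$$

Relative to the constants and their orthogonal complement, the operator has diagonal blocks $1$ and $\mathcal C$, and off-diagonal block $\bar u$. Hence $\mu_0\ge1$ and $\sum_{j\ge1}\mu_j\le\operatorname{tr}\mathcal C$. By interlacing, $\mu_1\le\beta$. Furthermore,

$$
\mu_0-1=\langle\bar u,(\mu_0-\mathcal C)^{-1}\bar u\rangle\le\|\bar u\|_2^2/(1-\beta).
$$

These facts give (3.7).

Take a compact set containing the variable in (b) with probability at least $1-\varepsilon/2$. Given $\Lambda>1$, choose $L$ so large that $\Lambda^2\sum_{k>L}\alpha^{2k}\le\alpha$, and that the projection of the compact set on $\{H_k:k>L\}$ has norm at most $1/\Lambda$. Let $\mathcal D$ fix constants, multiply $H_1,\dots,H_L$ by $\alpha^{-1/2}$, and multiply the other $H_k$ by $\Lambda$. Apply (3.7) with $u_i=\mathcal D(f_i-1)$ and $\beta=(1+\alpha)/2$. For large $n$, with probability at least $1-\varepsilon$, the conditional density $U_0$ of our vector satisfies $\|\mathcal D^{\otimes m}U_0\|_2\le C$, where $C$ does not depend on $\Lambda$.

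Expand $U_0$ in the products $\prod_iH_{k_i}(x_i)$. The terms with some $k_i>L$ have total norm at most $C/\Lambda$. Of the others, those with more than $d$ nonzero indices have total norm at most $C\alpha^{d/2}$. Choose $\Lambda$ and $d$ to make both bounds small.

What remains is a linear combination, with bounded coefficients, of finitely many normalized symmetrized products. The one in which $H_k$ occurs $j_k$ times is $\prod_kH_{j_k}(M_k)+o(1)$ in $L^2(\Phi^m)$ [Rubin and Vitale (1980)]. To see this, compare coefficients in

$$
\prod_i\Bigl\{1+m^{-1/2}\sum_kc_kH_k(x_i)\Bigr\}=\exp\Bigl\{\sum_k(c_kM_k-\tfrac12c_k^2)\Bigr\}+o_p(1),
$$

which holds locally uniformly in complex $c_k$, and note that the norms of the corresponding coefficients have the same limit. This proves the conditional assertion. Averaging proves the unconditional one. ∎

### 3.3. *Proof of Theorem 2.1*

Fix $K$ and $\eta$. Let $y=Y-\bar Y\mathbf 1$, let $F_n$ be the empirical distribution of $y$, and put

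$$
\theta=n^{-1/2}(M_2(y),\dots,M_K(y)),\qquad D=D(t)=1+n^{1/2}\|t-\theta\|.
$$

By (3.1) and (3.3),

$$
\bar Y=O_p(n^{-\kappa}),\qquad\theta=O_p(n^{-\kappa}),\qquad M_k(y)=M_k(Y)+o_p(1)\quad(k>q). \tag{3.8}
$$

#### 3.3.1. *The empirical distribution*

Put $\mu=\alpha\bar W$, and let $\bar\ell=n^{-1}\sum\ell_{W_i-\bar W}$ be the average conditional $\Phi$-density of the variables $Y_i-\mu$. We first show that

$$
n^{1/2}(\bar\ell-g_\theta)\text{ is tight in }L^\gamma(\Phi)\text{ for some }\gamma>2. \tag{3.9}
$$

Let $\beta_k=n^{-1}\sum_i\alpha^kH_k(W_i)$, so that $\beta_1=\mu$. Since $1-c_0\le\alpha^2$,

$$
E\beta_k^2=n^{-1}\alpha^{2k}+n^{-2}\sum_{i\ne j}r_{ij}^k\le C\alpha^{2k}n^{-2\kappa\min(k,q)}.
$$

Hence, for $\alpha<\alpha_1<1$, there is $B=O_p(1)$ such that $|\beta_k|\le B\alpha_1^kn^{-\kappa\min(k,q)}$ for all $k$. The $k$th Hermite coefficient $\beta_k'$ of $\bar\ell$ is given by the right-hand side of (3.3), with $u=\mu$ and with $\beta_{k-j}$ in place of $H_{k-j}(x)$. Since $\binom kj\le(1+\varepsilon)^k\varepsilon^{-j}$, we obtain for $k>K$

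$$
n^{1/2}|\beta_k'|\le\{(1+\varepsilon)\alpha_1\}^k\,B\sum_{j\ge0}(B/\varepsilon)^j/\sqrt{j!}.
$$

Choose $\varepsilon$ so that $(1+\varepsilon)\alpha_1<1$. Also, $\beta_0'=1$ and $\beta_1'=0$. For $2\le k\le K$, conditional independence and the fact that $\bar Y-\mu=O_p(n^{-1/2})$ give $\beta_k'-\theta_k=O_p(n^{-1/2})$. Now (3.9) follows from $\|H_k\|_\gamma\le(\gamma-1)^{k/2}$, on taking $\gamma$ close to 2.

Next we show that, for intervals $I$,

$$
F_n(I)-G_t(I)\prec\{\Phi(I)/n\}^{1/2}+n^{-1}+\|t-\theta\|\,\Phi(I). \tag{3.10}
$$

Condition on $W$, and apply Bernstein's inequality to the intervals whose endpoints are $j/n$-quantiles of $\bar G=\bar\ell\,\Phi$. It follows that the empirical measure of the $Y_i-\mu$ differs from $\bar G$, on any interval $I$, by $\prec\{\bar G(I)/n\}^{1/2}+n^{-1}$. By (3.9) and the Cauchy–Schwarz inequality, $\bar G(I)-G_\theta(I)\prec\{\Phi(I)/n\}^{1/2}$.

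The log density of $G_\theta$ has Lipschitz constant $\prec1$ on $[-2\log n,2\log n]$. So translating $I$ by $\bar Y-\mu$ changes $G_\theta(I)$ by $\prec n^{-1/2}\Phi(I)+n^{-1}$. Finally, $\sup|g_t-g_\theta|\prec\|t-\theta\|$. This proves (3.10).

#### 3.3.2. *Limit theorem for the scores*

Let $\tilde S_k$ be defined as $S_k$ is, with $A$ in place of $A^\circ$. Writing $H=H_{k-1}$, applied to vectors componentwise,

$$
\partial_i\tilde S_k(x)=(nk)^{-1/2}\{H'(x_i)(Ax)_i-H''(x_i)+(AH(x))_i\}. \tag{3.11}
$$

The components of $AY$ and $A^\circ Y$ are Normal with variances at most $1/c_0$. Hence the gradients of $M_k$, $S_k$ and $\tilde S_k$ at $Y$, and those of $M_k$ and $S_k$ at $y$, have bounded mean square norms. The Hessians of $M_k$ and $\tilde S_k$ at $Y$ have operator norms at most

$$
Cn^{-1/2}(1+\|Y\|_\infty+\|AY\|_\infty)^k. \tag{3.12}
$$

Every moment of the last factor is bounded by a power of $\log n$.

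We have $E\{(AY)_i\mid Y_i\}=Y_i$, $E\{H(Y_j)\mid Y_i\}=r_{ij}^{k-1}H(Y_i)$ and $xH'-H''=(k-1)H$. Therefore, for each $\chi\in L^2(\Phi)$,

$$
v_k\sum_iE\{\chi(Y_i)\,\partial_i\tilde S_k(Y)\}=(nk)^{1/2}\int\chi H_{k-1}\,d\Phi=\sum_iE\{\chi(Y_i)\,\partial_iM_k(Y)\}. \tag{3.13}
$$

By (3.1), $N\hat\mu=O_p(N^{1/2})$ and $w^TH(Y)=O_p\{(\lambda/N)^{1/2}\}$. Since $A-A^\circ=Nww^T$, it follows that

$$
S_k(Y)-\tilde S_k(Y)\prec n^{-\kappa},\qquad\|\nabla S_k(Y)-\nabla\tilde S_k(Y)\|\prec n^{-\kappa}. \tag{3.14}
$$

Gaussian integration by parts gives, for smooth bounded $\psi$ with bounded derivative,

$$
E\{\tilde S_k\psi(\tilde S_k)\}=E\{\Gamma\psi'(\tilde S_k)\},\qquad \Gamma=(nk)^{-1/2}\sum_iH(Y_i)\,\partial_i\tilde S_k(Y).
$$

By (3.13), $E\Gamma=1/v_k$, and this is also the variance of $\tilde S_k(Y)$. By (3.12) and the Poincaré inequality, $\operatorname{var}\Gamma\le(\lambda/n)(\log n)^C\to0$. Taking $\psi$ to be a complex exponential, we see that $\tilde S_k(Y)$ is asymptotically $\mathcal N(0,1/v_k)$.

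Since $A^\circ y=A^\circ Y$ and $\mathbf 1^TA^\circ=0$, formula (3.3) expresses $S_k(y)-S_k(Y)$ as a linear combination of the terms $\bar Y^jS_{k-j}(Y)$, $1\le j\le k-2$. Hence $S_k(y)=\tilde S_k(Y)+o_p(1)$.

We now use two standard results. A sequence in a fixed Wiener chaos, with convergent variances, is asymptotically Normal if the nontrivial contractions of its kernels tend to zero [Nualart and Peccati (2005)]. Finitely many asymptotically Normal sequences in chaoses of distinct orders converge jointly to independent limits [Peccati and Tudor (2005)].

The variable $\tilde S_k(Y)$ lies in the $k$th chaos. Indeed, $\operatorname{cov}\{Y_i,(AY)_i\}=1$, so each of its summands is a Wick product. For $M_k(Y)$, the squared norm of the $l$th contraction is a constant multiple of

$$
n^{-2}\operatorname{tr}\{(\Sigma^{(l)}\Sigma^{(k-l)})^2\},\qquad 1\le l<k. \tag{3.15}
$$

If $k>K\ge2q$, one of the two matrices has operator norm at most $C_0$, and the other has squared Hilbert–Schmidt norm at most $n\lambda$. So (3.15) tends to zero.

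In view of (3.8), we have proved that the variables

$$
M_k(y)-T_k(y)\quad(2\le k\le K),\qquad M_k(y)\quad(k>K) \tag{3.16}
$$

are asymptotically independent and centered Normal, with variances $v_k$ and $\sigma_{nk}^2$, respectively.

#### 3.3.3. *Recovery of $T(y)$ from the ranks*

Put $\Delta=z(t)-y$ and $c=\kappa/12$. We shall prove that

$$
\|\Delta\|\prec D,\qquad \|T\{z(t)\}-T(y)\|\prec n^{-c/4}D,\qquad N^{1/2}(w-n^{-1}\mathbf 1)^T\Delta\prec n^{-c/4}D. \tag{3.17}
$$

The idea is that $\Delta_i$ is nearly a slowly varying function of $Y_i$, while by (3.13) the gradient of $T$ is nearly orthogonal to such vectors.

Let $\mathcal E(x)=(F_n-G_t)(-\infty,x]$. Then $G_t(z_i)-G_t(y_i)=\mathcal E(y_i)+O(n^{-1})$. Applying (3.10) to the smaller tail,

$$
\mathcal E(x)\prec\{\phi(x)/n\}^{1/2}+n^{-1}+\|t-\theta\|\phi(x).
$$

With probability tending to 1, all the $|Y_i|$, $|y_i|$ and $|z_i|$ are at most $2(\log n)^{1/2}$, and the density of $G_t$ is within a constant factor of $\phi(Y_i)$ on the interval $y_i\pm1/\log n$. It follows that

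$$
\Delta_i\prec\min[1,\{n\phi(Y_i)\}^{-1/2}]+\|t-\theta\|. \tag{3.18}
$$

To see this, invert $G_t$ on that interval when $n\phi(Y_i)\ge n^\varepsilon$, use $|\Delta_i|\le\log n$ otherwise, and note that $\varepsilon$ is arbitrary. The sum of the squares of the first terms in (3.18) has mean $\int\min(n\phi,1)\,dx\prec1$. This proves the first part of (3.17).

Let $\mathcal I=\{x:\phi(x)\ge n^{-c}\}$, and consider observations $Y_i$ within $2n^{-5c}$ of $\mathcal I$. For these, $\Delta_i\prec Dn^{(c-1)/2}$, and Taylor expansion gives

$$
\Delta_i-\frac{\mathcal E(y_i)}{(g_t\phi)(y_i)}\prec\Delta_i^2+n^{c-1}\prec Dn^{c-\kappa-1/2},
$$

since $D\prec n^{1/2-\kappa}$. If two such observations satisfy $|Y_i-Y_j|\le2n^{-5c}$, then (3.10) gives $\mathcal E(y_i)-\mathcal E(y_j)\prec Dn^{-(1+5c)/2}$. Moreover, the ratio of the values of $g_t\phi$ at $y_i$ and $y_j$ differs from 1 by $\prec n^{-5c}$. Therefore

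$$
\Delta_i-\Delta_j\prec Dn^{-c-1/2}. \tag{3.19}
$$

Take the piecewise linear partition of unity on the grid of mesh $n^{-5c}$, and let $\chi_l$ be those members whose supports meet $\mathcal I$. There are $\prec n^{5c}$ of them. Let $d_l=\Delta_j$ for some $Y_j$ in the support of $\chi_l$, or $d_l=0$ if there is no such observation. Put $\tilde\Delta_i=\sum_ld_l\chi_l(Y_i)$. By (3.19), $\Delta_i-\tilde\Delta_i\prec Dn^{-c-1/2}$ when $Y_i\in\mathcal I$, and $\|\tilde\Delta\|\prec D$. Hence, for every vector $\xi$,

$$
\Delta^T\xi\prec D\Bigl\{n^{(c-1)/2}\sum_l\Bigl|\sum_i\chi_l(Y_i)\xi_i\Bigr|+n^{-c}\|\xi\|+\Bigl(\sum_{i:Y_i\notin\mathcal I}\xi_i^2\Bigr)^{1/2}\Bigr\}. \tag{3.20}
$$

We apply this with $\xi=\nabla(M_k-v_k\tilde S_k)(Y)$, and with $\xi=N^{1/2}(w-n^{-1}\mathbf 1)$. Neither depends on $t$. In both cases $E\|\xi\|^2\le C$, and $\sum_i\chi_l(Y_i)\xi_i$ has mean zero, by (3.13) in the first case and because $w^T\mathbf 1=1$ in the second. By (3.12) and the Poincaré inequality, this sum has standard deviation $\prec\lambda^{1/2}n^{5c}$. So the first term in braces in (3.20) is $\prec n^{21c/2-\kappa}\le n^{-c}$. The square of the last term has mean at most

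$$
\sum_i(E\xi_i^4)^{1/2}P(Y_i\notin\mathcal I)^{1/2}\le Cn^{-c/2}.
$$

Thus $\Delta^T\xi\prec n^{-c/4}D$ in both cases. This proves the third part of (3.17).

For $x$ on the segment from $y$ to $z(t)$, the version of (3.11) with $A^\circ$ gives

$$
\|\nabla T_k(x)-\nabla T_k(Y)\|\prec n^{-1/2}\|x-Y\|\prec n^{-\kappa}.
$$

Integrating along the segment, and using (3.14) and the bound on $\Delta^T\xi$, we obtain the second part of (3.17).

By (3.16), $B=\|T(y)-n^{1/2}\theta\|=O_p(1)$. By (3.17), with probability tending to 1, the values of $D$ at successive iterates in Step 1 satisfy

$$
D_{j+1}\le1+B+n^{-c/5}D_j,\qquad D_0=O_p(n^{1/2-\kappa}).
$$

So the iterates stay in $\mathcal T$, and the last two have $D=O_p(1)$. A further application of (3.17) gives

$$
n^{1/2}\hat t=T(y)+o_p(1),\qquad\hat b=\hat\mu-\bar Y+o_p(N^{-1/2}). \tag{3.21}
$$

#### 3.3.4. *Moments of the selected sample*

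The parameters in Step 2 satisfy $D(t)=O_p(1)$ and $b=O_p(n^{-\kappa})$. Hence both $\sup|p-(1-\eta)|$ and the Lipschitz constant of $p$ are $\prec n^{-\kappa}$. The Kullback–Leibler divergence between thinning with probabilities $p(z_i)$ and with probabilities $p(x_i)$ is therefore $\prec n^{-2\kappa}\|z(t)-x\|^2$. By (3.17), it follows that

$$
p(z_i)\text{ may be replaced by }p(y_i)\text{ or by }p(Y_i-\mu),\text{ at a cost }o(1)\text{ in total variation.} \tag{3.22}
$$

Use $p(y_i)$, and let $I_i$ be the retention indicators. Put $\varphi_k(x)=p(x)H_k(x-b)$. By the definition of $p$, the integral $\int\varphi_k\,dG_t$ is negligible for $k\ge1$, and differs negligibly from $1-\eta$ for $k=0$. On $[-\log n,\log n]$ the derivative of $\varphi_k-(1-\eta)H_k$ is $\prec n^{-\kappa}$, while $\sup|\mathcal E|\prec n^{-1/2}$. Integration by parts gives, for $k\ge1$,

$$
n^{-1/2}\sum_i\varphi_k(y_i)=(1-\eta)\{M_k(y)-n^{1/2}t_k\}+o_p(1),
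$$

where $t_k=0$ for $k=1$ and for $k>K$. The same argument with $k=0$ shows that $(1-\eta)n+O_p(n^{1/2})$ observations are retained.

Given $Y$ and $\zeta$, Lindeberg's theorem shows that the variables $n^{-1/2}\sum_i\{I_i-p(y_i)\}H_k(y_i-b)$ are asymptotically independent and $\mathcal N\{0,\eta(1-\eta)\}$. Step 4 removes $O_p(n^{3/4})$ points at random, and this changes the normalized sums by $o_p(1)$.

Let $J$ be the selected set. Combining these facts with (3.16), (3.21) and Step 2, we find that the $M_k(y_J-b\mathbf 1)$ are asymptotically independent and centered Normal, with variances

$$
\eta+(1-\eta)V_k,\qquad V_1=0,\quad V_k=1+\eta\ \ (2\le k\le K),\quad V_k=\sigma_{nk}^2\ \ (k>K). \tag{3.23}
$$

In particular the average of $y_J$ is $b+O_p(n^{-1/2})$. So by (3.3) the same limits hold, for $k\ge2$, for the centered vector $U=Y_J-\bar Y_J\mathbf 1$.

#### 3.3.5. *Tameness of the selected sample*

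We show that the law of $U$ is tame. Given $W$, the Poincaré inequality holds for $Y$ with constant $s^2$. So the conditional variances of $T_k(y)$ and $N^{1/2}(\hat\mu-\bar Y)$ have means at most $Cs^2$, where $C$ does not depend on $s$.

Modify Step 2 by replacing $\hat t$ and $\hat b$ by $n^{-1/2}E\{T(y)\mid W\}$ and $E(\hat\mu-\bar Y\mid W)$. The Normal variables added in that step have variances at least $\eta/n$ and $\eta/N$. By (3.21), the modification therefore costs at most $C\eta^{-1/2}s+o(1)$ in total variation. We still have $D(t)=O_p(1)$ and $b=O_p(n^{-\kappa})$, so by (3.22) we may thin with probabilities $p(Y_i-\mu)$. Since $s$ is arbitrarily small, it suffices to prove tameness for this modified rule, with $s$ fixed.

Given $(W,\zeta)$, the pairs $(Y_i,I_i)$ are now independent. Put $\pi_i=P(I_i=1\mid W,\zeta)$. Given also the indicators and $J$, the variables $Y_i-\mu-b$, $i\in J$, are independent, with $\Phi$-densities

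$$
f_i(x)=\ell_{W_i-\bar W-b/\alpha}(x)\,p(x+b)/\pi_i .
$$

We check the conditions of Lemma 3.2. The factor $p/\pi_i$ tends uniformly to 1, and $\bar W+b/\alpha\to0$. By (3.4) and dominated convergence, $n^{-1}\sum_{i\le n}\|f_i-\ell_{W_i}\|_2^2\to0$ in probability. So (a) follows from (3.5), both for $J$ and for the full index set.

For (b), define

$$
(\mathcal Ju)(x)=u(x+b)\,p(x+b)\,\phi(x+b)/\phi(x).
$$

Then $n^{-1}\sum_{i\le n}\pi_if_i=\mathcal J\bar\ell$, and $\mathcal Jg_t-(1-\eta)$ is negligible in $L^2(\Phi)$. By Hölder's inequality, the maps $\mathcal J:L^\gamma(\Phi)\to L^2(\Phi)$ are uniformly bounded. They converge strongly to $1-\eta$ times the inclusion, as may be checked on bounded continuous functions. By (3.9) and $D(t)=O_p(1)$, the sequence $n^{1/2}\mathcal J(\bar\ell-g_t)$ is therefore tight in $L^2(\Phi)$. Projecting out the constants shows that $n^{-1/2}\sum\pi_i(f_i-1)$ is tight.

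The sum $n^{-1/2}\sum(I_i-\pi_i)(f_i-1)$ is conditionally centered. Its conditional covariance operator is dominated by $n^{-1}\sum(f_i-1)\otimes(f_i-1)$, which converges in trace norm, so this sum is tight as well. Finally, the contribution to $\sum(f_i-1)$ of the points removed in Step 4 has conditional mean $O_p(n^{1/4})$ and conditional variance $O_p(n^{3/4})$. This proves (b).

By Lemma 3.2, and since centering preserves tameness, the law of $U$ is tame.

#### 3.3.6. *Completion of proof*

The total variation distance between $\bigotimes\mathcal N(0,u_k)$ and $\Phi^\infty$ is at most $C\{\sum(u_k-1)^2\}^{1/2}$. By Lemma 3.1, (3.23) and (3.2), the law of $U$ is therefore asymptotically within $C\{K^{1/2}\eta+(1-c_0)^K\}$ of the law of $(Z_j-\bar Z)_{j\le m}$.

Write $\bar Y_J=\hat\mu+e$. By (3.21),

$$
N^{1/2}e=\eta^{1/2}\zeta_1+(N/m)^{1/2}M_1(y_J-b\mathbf 1)+o_p(1).
$$

So (3.1) and (3.23) give $\limsup E\min(1,N^{1/2}|e|)\le C\eta^{1/2}$. Under the original rule, $(U,e)$ is a function of $Y-\hat\mu\mathbf 1$ and the randomization, and hence is independent of $\hat\mu$. Therefore replacing $\hat\mu+e$ by $\hat\mu$ costs at most $E\min(1,N^{1/2}|e|)$ in total variation.

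Thus the law of $Y_J$ is asymptotically within

$$
C\{\eta^{1/2}+K^{1/2}\eta+(1-c_0)^K\}
$$

of the law of $(Z_j-\bar Z+\nu)_{j\le m}$, where $C$ depends on neither $K$ nor $\eta$. Choose $K$ large and then $\eta$ small, and take a diagonal sequence. Applying $a$ to each coordinate proves the theorem, uniformly in $F$. ∎

### 3.4. *Proof of Theorem 2.2*

#### 3.4.1. *Balanced subsamples*

Let $\hat y_i=\Phi^{-1}\{R_i/(n+1)\}$. For a set $J$ of size $m$, put

$$
B_k(J)=M_k(\hat y_J)-(m/n)^{1/2}M_k(\hat y).
$$

Suppose $J$ is uniformly distributed. Then its set of ranks is also uniform, and so $(B_k)$ is independent of $Y$. The empirical distributions of $Y$ and $\hat y$ converge to $\Phi$ with all their moments, and the two vectors are similarly ordered. Hence $n^{-1}\sum\{H_k(\hat y_i)-H_k(Y_i)\}^2\to0$ in probability. The variance formula for sampling without replacement gives

$$
B_k(J)=M_k(Y_J)-(m/n)^{1/2}M_k(Y)+o_p(1). \tag{3.24}
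$$

Let $\phi_u$ be the $\mathcal N(0,u)$ density. Given $u_1,\dots,u_K>0$ and $\Lambda>1$, consider the rank rule that selects $J$ with probability proportional to $\Omega\{B(J)\}$, where

$$
\Omega(x)=\min\Bigl\{\Lambda,\ \prod_{k=1}^K\frac{\phi_{u_k}(x_k)}{\phi_{1-m/n}(x_k)}\Bigr\}. \tag{3.25}
$$

The weight is bounded, continuous and positive. So an $o_p(1)$ change in its argument, or in the $u_k$, changes the resulting law by $o(1)$ in total variation.

#### 3.4.2. *Upper bound*

By Theorem 2.1 we may suppose that the latent data are $Z_i-\bar Z+\nu$, $i\le n_1$, where $n_1\sim n$. Their ranks are those of $Z$. Apply (3.25) to this sample, with $K=1$ and $u_1=(1-m/N)_++\eta$.

By (3.24), applied to $Z$, we may replace $B_1$ by $B'=m^{1/2}(\bar Z_J-\bar Z)$. For uniform $J$, this variable is exactly $\mathcal N(0,1-m/n_1)$, and it is independent of $Z_J-\bar Z_J\mathbf 1$ and of $\nu$. Weighting by $\Omega(B')$ therefore changes only the law of $B'$, which becomes arbitrarily close to $\mathcal N(0,u_1)$ when $\Lambda$ is large.

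The selected latent values have average $\nu+m^{-1/2}B'$. Letting $\Lambda\to\infty$ and $\eta\to0$ suitably slowly, we obtain a sample of the form (2.2) in which the variance of $\nu$ is $\max(m^{-1},N^{-1})$. Its distance from $F^m$ is $\tau(m/N)$.

#### 3.4.3. *Lower bound*

We use a standard comparison of translation experiments [Torgersen (1972)]. No kernel can convert $\mathcal N(\vartheta,u)$ into $\mathcal N(\vartheta,u')$, for all $\vartheta\in\mathbb R$, with error less than $\tau(u/u')$. To see this when $u'<u$, give $\vartheta$ a Normal prior whose variance tends to infinity. In the limit, the probability that the output lies within $x$ of $\vartheta$ is at most $P\{|\mathcal N(0,u)|\le x\}$. Now take $x$ to be the point at which the two centered densities cross.

If $F=\mathcal N(\vartheta,1)$, then $w^TX$ is sufficient and is $\mathcal N(\vartheta,1/N)$, whereas the mean of $m$ independent data is $\mathcal N(\vartheta,1/m)$. Hence $\delta_n(m)\ge\tau(m/N)$.

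If $F=\mathcal N(0,e^\vartheta)$, then $\log(X^TAX/n)$ is sufficient. It has the law of $\vartheta+\log(\chi_n^2/n)$, which is within $o(1)$ of $\mathcal N(\vartheta,2/n)$ in total variation. The corresponding statistic for $m$ independent data is within $o(1)$ of $\mathcal N(\vartheta,2/m)$. Hence $\delta_n(m)\ge\tau(m/n)-o(1)$. This proves (2.6) and completes the proof of (2.5). ∎

### 3.5. *Proof of Theorem 2.3*

#### 3.5.1. *Proof of* (i)

It suffices to treat an arbitrary convergent sequence in $\mathcal R$. By compactness, (2.1) holds with uniform constants, and $\lambda$ is bounded.

We estimate the correlations by inverting Spearman's coefficient. Put $e_i=R_i/(n+1)-\frac12$, and define

$$
\hat r_j=2\sin\Bigl(\frac{2\pi}n\sum_{i\le n-j}e_ie_{i+j}\Bigr),\qquad\hat\sigma_k^2=1+2\sum_{1\le j\le n^{1/4}}\hat r_j^k .
$$

Chebyshev's inequality on a grid of $n^{1/3}$ quantiles shows that $\max_i|e_i+\frac12-\Phi(Y_i)|=O_p(n^{-1/3})$. If $e_i$ is replaced by $\Phi(Y_i)-\frac12$, the argument of the sine has mean $\arcsin(r_j/2)+O(j/n)$ and, by the Poincaré inequality, variance $O(1/n)$. Hence $\sum_{j\le n^{1/4}}|\hat r_j-r_j|\to0$ in probability, and each $\hat\sigma_k^2$ is consistent.

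Use the rule (3.25) with $u_k=(1-\rho\hat\sigma_k^2)_++\eta$. Since $\sigma_k^2\le\sigma_2^2$ for $k\ge2$, we may replace $u_k$ by $1-\rho\sigma_k^2+\eta$.

As $\lambda$ is bounded, (3.15) tends to zero for every $k$. So the $M_k(Y)$, $k\ge1$, are asymptotically independent and $\mathcal N(0,\sigma_k^2)$. For uniform $J$, the central limit theorem for sampling without replacement shows that the $B_k$ are asymptotically independent and $\mathcal N(0,1-\rho)$. By (3.24), under the weighted rule the variables $M_k(Y_J)$ have a joint limit law. As $\Lambda\to\infty$, that law converges in total variation to the law of independent centered Normal variables with variances

$$
1+\eta\quad(k\le K),\qquad1+\rho(\sigma_k^2-1)\quad(k>K). \tag{3.26}
$$

It remains to prove tameness. Let $M=(M_1,\dots,M_K)$ and $c_W=\rho^{1/2}E\{M(Y)\mid W\}$. Since $E\operatorname{var}\{M_k(Y)\mid W\}\le ks^2$, result (3.24) allows us to replace the weight by $\Omega\{M(Y_J)-c_W\}$, at an asymptotic cost that tends to zero with $s$.

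For uniform $J$, Lemma 3.2 applies given $(W,J)$, with $f_i=\ell_{W_i}$. Condition (a) is (3.5). Condition (b) holds because the $k$th Hermite coefficient of $m^{-1/2}\sum_{i\in J}(f_i-1)$ has mean square at most $C\alpha^{2k}$.

So, apart from an arbitrarily small error, the weighted law of $Y_J$ has a density that is a mixture of functions $\psi(M_1,\dots,M_L)\,\Omega(M-c)$. Here $L\ge K$, and $\psi$ and $c$ range over compact finite-dimensional sets. These functions form a compact subset of $L^1(\Phi^L)$, and so can be approximated there by finitely many polynomials. They are also locally equicontinuous and have a common polynomial envelope, so the approximation persists under $\Phi^m$ for large $m$. This proves tameness.

By Lemma 3.1, (3.26) and (3.2), the limiting distance from $\Phi^m$ is at most $C\{K^{1/2}\eta+(1-c_0)^K\}$, plus a term that vanishes as $\Lambda\to\infty$, uniformly on $\mathcal R$. A diagonal choice of $K$, $\eta$ and $\Lambda$ proves (i).

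#### 3.5.2. *Proof of* (ii)

Summability gives $\|\Sigma\mathbf 1-\sigma_1^2\mathbf 1\|^2=o(n)$. Taking the inner product of this difference with $A\mathbf 1$, we obtain $N\sim n/\sigma_1^2$. So if $\rho\sigma_1^2>1$, the result follows from (2.6), with $r^{(n)}=r$.

Suppose $\rho\sigma_2^2>1$. Let $\Xi$ be the Toeplitz matrix of the convolution $r*r$. It is nonnegative definite, has bounded norm and has diagonal entries $\sigma_2^2$. Also, $\Xi-\Sigma^2$ has squared Hilbert–Schmidt norm $o(n)$. Compare the data distributions

$$
\mathcal N(0,\Sigma)\qquad\text{and}\qquad\mathcal N(0,\Sigma+n^{-1/2}\Xi),
$$

and let $r^{(n)}$ be the correlation sequence of the second. Then $r^{(n)}\to r$ in $\mathcal S$.

The eigenvalues of $A\Xi$ are bounded, and the sum of their squares is $\operatorname{tr}\Sigma^2+o(n)=n\sigma_2^2+o(n)$. The log likelihood ratio is therefore asymptotically $\mathcal N(-u/2,u)$, with $u=\sigma_2^2/2$. So the total variation distance between the two data distributions tends to $2\Phi(u^{1/2}/2)-1$.

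The two marginals are $\mathcal N(0,1)$ and $\mathcal N(0,1+n^{-1/2}\sigma_2^2)$. For $m$ independent observations from them, the same conclusion holds with $u=\rho\sigma_2^4/2$, which is strictly larger. A Markov kernel cannot increase total variation distance, so it cannot reproduce both independent samples with vanishing error. ∎

## REFERENCES

ADENSTEDT, R. K. (1974). On large-sample estimation for the mean of a stationary random sequence. *Ann. Statist.* **2** 1095–1107.

BAYLEY, G. V. and HAMMERSLEY, J. M. (1946). The "effective" number of independent observations in an autocorrelated time series. *Suppl. J. Roy. Statist. Soc.* **8** 184–197.

CHEN, X., WU, W. B. and YI, Y. (2009). Efficient estimation of copula-based semiparametric Markov models. *Ann. Statist.* **37** 4214–4253.

CLAESKENS, G. and HALL, P. (2002). Effect of dependence on stochastic measures of accuracy of density estimators. *Ann. Statist.* **30** 431–454.

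CSÖRGŐ, S. and MIELNICZUK, J. (1995). Density estimation under long-range dependence. *Ann. Statist.* **23** 990–999.

DEHLING, H. and TAQQU, M. S. (1989). The empirical process of some long-range dependent sequences with an application to U-statistics. *Ann. Statist.* **17** 1767–1783.

ELIAS, P. (1972). The efficient construction of an unbiased random sequence. *Ann. Math. Statist.* **43** 865–870.

FULLER, W. A. (2009). Some design properties of a rejective sampling procedure. *Biometrika* **96** 933–944.

HALL, P., LAHIRI, S. N. and TRUONG, Y. K. (1995). On bandwidth choice for density estimation with dependent data. *Ann. Statist.* **23** 2241–2263.

HALL, P. and MARRON, J. S. (1987). Extent to which least-squares cross-validation minimises integrated square error in nonparametric density estimation. *Probab. Theory Related Fields* **74** 567–581.

HAN, Y. and NILES-WEED, J. (2024). Approximate independence of permutation mixtures. Preprint, arXiv:2408.09341.

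HORN, R. A. and JOHNSON, C. R. (2013). *Matrix Analysis*, 2nd ed. Cambridge Univ. Press.

JANSON, S. (1997). *Gaussian Hilbert Spaces*. Cambridge Univ. Press.

LE CAM, L. (1964). Sufficiency and approximate sufficiency. *Ann. Math. Statist.* **35** 1419–1455.

NEUMANN, M. H. (1998). Strong approximation of density estimators from weakly dependent observations by density estimators from independent observations. *Ann. Statist.* **26** 2014–2048.

NUALART, D. and PECCATI, G. (2005). Central limit theorems for sequences of multiple stochastic integrals. *Ann. Probab.* **33** 177–193.

NUSSBAUM, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.* **24** 2399–2430.

PECCATI, G. and TUDOR, C. A. (2005). Gaussian limits for vector-valued multiple stochastic integrals. *Séminaire de Probabilités XXXVIII. Lecture Notes in Math.* **1857** 247–262. Springer, Berlin.

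RUBIN, H. and VITALE, R. A. (1980). Asymptotic distribution of symmetric statistics. *Ann. Statist.* **8** 165–170.

TORGERSEN, E. N. (1972). Comparison of translation experiments. *Ann. Math. Statist.* **43** 1383–1399.
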